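# Matching Upper Bounds for State Space Models via Temporal Logics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alsmann, Noori and Lange translated four temporal logics with counting into four classes of state space models (SSM). We prove that all four translations are optimal on regular languages, even against SSM with real weights and unlimited precision. The main case is that of time-invariant gates. Such an SSM can decide a regular language, with outputs 0 and 1, if and only if the language is definable using *yesterday*, counting and modular predicates. No assumption is made on the gate matrices. The same languages are exactly those decidable at fixed precision by time-invariant SSM that stay correct when bits are added, which strictly raises the known fixed-precision lower bound. In both settings this proves the conjecture that time-invariant SSM cannot evaluate *since*. We also show that the conjecture fails if a model may exploit one particular number format, or if its rejecting outputs may approach the accepting value.

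## 1 Introduction

State space models combine linear recurrences with position-wise neural networks, and their variants differ mainly in the gate of the recurrence. Alsmann, Noori and Lange (2026), henceforth ANL, related four kinds of gates to four fragments of past temporal logic with counting. Their theorems give lower bounds: every formula of a fragment is evaluated by some SSM of the corresponding kind. They conjectured that time-invariant SSM cannot evaluate the *since*-operator, and asked whether the fixed-precision classes lie within $\mathrm{AC}^0$.

We prove the converses of these lower bounds for regular languages. The difficulty is that SSM have resources with no counterpart in the logics. A constant gate can rotate by an irrational angle or amplify tiny differences exponentially, and layers exchange real numbers rather than truth values. We show that none of this helps to decide a regular language.

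**Related Work.** Merrill et al. (2024) gave a $\mathrm{TC}^0$ upper bound for log-precision SSM. Sarrof et al. (2024) showed that diagonal SSM capture the star-free languages, with a converse under their finite-precision assumptions. Knorozova and Ronca (2024) proved a similar result for recurrent neural cascades. Grazzi et al. (2025) and Khavari et al. (2025) excluded parity at finite precision, the latter for stacks that mix diagonal layers with rotations by rational angles. Shakerinava et al. (2026) studied group tracking at finite precision, and Nowak et al. (2026) showed how strongly such results depend on the arithmetic. We know of no earlier exact description of the regular languages of time-invariant SSM.

On the logical side, Huang et al. (2025) proved inexpressibility results for the counting logic C-RASP and its positional extension, and Yang et al. (2026) characterised the regular languages of plain C-RASP. From the latter we take the plan of treating an automaton one component at a time, keeping bounded counters and pushing unbounded ones to infinity. Our analytic tools come from topological dynamics: the theorem of Gottschalk and Hedlund (1955) on bounded cocycles, and the enveloping semigroup of Ellis (1969), whose use for monotone systems is classical, cf. Shen and Yi (1998).

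## 2 Fundamentals

**State Space Models.** We follow ANL. A layer with initial state $h_0$ maps vectors $x_1\cdots x_n$ to $z_1\cdots z_n$ by
$$h_t=\mathit{gate}(x_t)\,h_{t-1}+\mathit{inc}(x_t),\qquad z_t=\phi(h_t,x_t).$$
An SSM $S$ consists of an embedding of a finite alphabet $\Sigma$, finitely many layers and an output map. The number $S(w)$ is the output at the last position of $w$. The maps $\mathit{inc}$, $\phi$ and the output map are feedforward networks (FNN) with real weights, ReLU activations and an affine last layer.

A layer is *time-invariant* if its gate is a constant real matrix. It is *diagonal* if its gate is a diagonal matrix with non-negative entries computed by an FNN. An SSM has either property if all its layers do, and is *mixed* if each layer has at least one of them.

Languages are subsets of $\Sigma^+$. We say that $S$ *recognises* $L$ if $L=\{w\mid S(w)=1\}$. It *decides* $L$ if, in addition, $S(w)=0$ for all $w\notin L$, as in all constructions of ANL. If the rejecting outputs keep any fixed distance from 1, a change of the output map makes $S$ decide $L$.

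**Arithmetics.** Over $\mathbb R$, all operations are exact. The format $\mathbb F_\mu$ consists of the multiples of $2^{-\mu}$ in $[-2^\mu,2^\mu]$. Weights and results of operations are rounded to a nearest element, so overflows saturate.

An SSM decides $L$ *robustly with fixed precision* if it decides $L$ over $\mathbb F_\mu$ for all sufficiently large $\mu$. Then $L$ is regular, as there are finitely many configurations. The SSM also decides $L$ over $\mathbb R$, because on each word the rounded output converges to the exact one as $\mu\to\infty$.

**Temporal Logic.** The logic $\mathrm{pLTL}$ has letter tests, Boolean connectives and the operators $\mathtt Y$ (at the preceding position), $\mathtt P$ (now or earlier) and $\mathtt S$. The formula $\varphi\,\mathtt S\,\psi$ holds at $t$ if $\psi$ holds at some $s\le t$ and $\varphi$ holds throughout $(s,t]$. The fragment $\text{un-pLTL}$ omits $\mathtt S$. The extension $[\#]$ adds comparisons $\sum_i a_i\#\varphi_i\sim c$ with integer coefficients, where $\#\varphi$ counts the positions up to the current one that satisfy $\varphi$. The extension $[\mathtt{MOD}]$ adds tests of the position modulo constants. Formulas are evaluated at the last position.

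**Automata.** For regular $L$, let $\mathcal A$ be its minimal automaton, with states $Q$, initial state $q_0$, accepting states $F$ and transitions $q\mapsto qa$. We use two classical facts (Kamp, 1968; Barrington et al., 1992; Straubing, 1994).

- $L$ is definable in $\mathrm{pLTL}$ iff it is star-free, iff the transition monoid of $\mathcal A$ contains no non-trivial group.
- $L$ is definable in $\mathrm{pLTL}[\mathtt{MOD}]$ iff it is in $\mathrm{AC}^0$, iff there is no $n$ for which the maps induced by $\Sigma^n$ contain a non-trivial group.

## 3 Results

| Gates | Logic | Fixed-precision lower bound of ANL | Regular languages decided (Thm. 1) |
|---|---|---|---|
| diagonal | $\mathrm{pLTL}[\#]$ | $\mathrm{pLTL}$ | star-free |
| mixed | $\mathrm{pLTL}[\#,\mathtt{MOD}]$ | $\mathrm{pLTL}[\mathtt{MOD}]$ | $\mathrm{REG}\cap\mathrm{AC}^0$ |
| diagonal time-invariant | $\text{un-pLTL}[\#]$ | $\text{un-pLTL}$ | $\mathrm{REG}\cap\text{un-pLTL}[\#]$ |
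| time-invariant | $\text{un-pLTL}[\#,\mathtt{MOD}]$ | $\text{un-pLTL}[\mathtt{MOD}]$ | $\mathrm{REG}\cap\text{un-pLTL}[\#,\mathtt{MOD}]$ |

*Table 1: The four architectures. In the last two rows, the last column is strictly larger than the third (Example 1).*

**Theorem 1.** *For each row of Table 1 and each $L\subseteq\Sigma^+$, the following are equivalent.*

- *(a) $L$ is regular and definable in the logic of the row.*
- *(b) Some SSM of the row decides $L$ robustly with fixed precision.*
- *(c) $L$ is regular and some SSM of the row decides $L$ over $\mathbb R$.*

The theorem also covers log-precision, meaning correctness on $w$ for all $\mu\ge C\log(|w|+1)$. For regular $L$, this condition lies between (b) and (c).

**Diagonal and Mixed SSM.** The first two rows follow from Theorem 3, which answers the $\mathrm{AC}^0$ question of ANL for robust models. Theorem 4 shows that, for mere recognition over $\mathbb R$, the lower bounds of ANL for these rows need no input-dependent gates.

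**Time-Invariant SSM.** The last two rows are our main contribution. They follow from an effective criterion on $\mathcal A$ (Lemma 5 and Theorem 6), which in particular rules out *since* (Corollary 7).

We have already seen that (b) implies (c). That (a) implies (c) is due to ANL. We recall their construction, since we need its behaviour under overflow.

**Lemma 2 (ANL).** *The language of each formula in the logic of a row is decided over $\mathbb R$ by an SSM of that row. Over $\mathbb F_\mu$ with $\mu$ large, this SSM assigns 0 or 1 to each subformula at each position. It evaluates every operator correctly from its arguments, except for comparisons whose counter has overflowed.*

*Proof.* Let $\mathit{clip}(u)=\mathit{relu}(u)-\mathit{relu}(u-1)$, and let $x,y,x_i$ be the truth values of the arguments. Negation is $1-x$ and conjunction is $\mathit{relu}(x+y-1)$. Modular predicates use a cyclic permutation matrix as gate. The remaining operators are evaluated as follows.

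| Operator | $h_0$ | $h_t$ | Value |
|---|---|---|---|
| $\mathtt P$ | $0$ | $h_{t-1}+x_t$ | $\mathit{clip}(h_t)$ |
| $\mathtt S$ | $0$ | $x_th_{t-1}+y_t$ | $\mathit{clip}(h_t)$ |
| $\sum a_i\#\varphi_i\ge c$ | $1-c$ | $h_{t-1}+\sum a_ix_{i,t}$ | $\mathit{clip}(h_t)$ |
| $\mathtt Y$ | $0$ | $h_{t-1}/4+x_t$ | $\mathit{clip}(8(h_t-x_t)-1)$ |

Other comparisons are Boolean combinations of these. In the first three rows $h_t$ stays an integer, and in the first two, saturation does not affect whether it is positive. The last row goes back to Sarrof et al. (2024). With or without rounding, $h_t-x_t$ lies in $[\frac14,\frac38]$ if $x_{t-1}=1$ and in $[0,\frac18]$ otherwise. ∎

It remains to show that (c) implies (a) and (b).

## 4 Expressive Power of Diagonal and Mixed SSM

**Theorem 3.** *A regular language recognised over $\mathbb R$ by a mixed SSM is in $\mathrm{AC}^0$. If the SSM is diagonal, the language is star-free.*

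*Proof sketch.* Appendix A.1 has the full proof. In rotating coordinates, the SSM is an input-independent clock followed by a cascade of order-preserving updates. After compactifying the configuration space, we show that a group which fixes the clock fixes every coordinate. ∎

*Proof of Theorem 1, first two rows.* Under (c), Theorem 3 gives a formula for $L$ in $\mathrm{pLTL}$ or $\mathrm{pLTL}[\mathtt{MOD}]$, respectively. This proves (a). The formula has no comparisons, so Lemma 2 gives (b). ∎

**Theorem 4.** *Over $\mathbb R$, diagonal time-invariant SSM recognise all languages definable in $\mathrm{pLTL}[\#]$, and time-invariant SSM recognise all languages definable in $\mathrm{pLTL}[\#,\mathtt{MOD}]$.*

*Proof.* A signal represents a formula *at scale* $\varepsilon\in(0,1]$ if it equals $\varepsilon^t$ at the positions $t$ where the formula holds, and 0 elsewhere. The gate $\varepsilon$ produces the signal $\varepsilon^t$. Taking the minimum with $\delta^t$ lowers the scale to any $\delta\le\varepsilon$, so the arguments of an operator can be given a common scale.

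Each time-invariant gadget of Lemma 2 works at scale $\varepsilon$ once its gate is multiplied by $\varepsilon$ and its biases by $\varepsilon^t$. This holds because ReLU is positively homogeneous.

For $\varphi\,\mathtt S\,\psi$, let $e_t$ be $1$ where $\psi$ holds, $-1$ where neither argument holds, and $0$ otherwise. With $h_0=0$, the recurrence $h_t=\frac\varepsilon4h_{t-1}+\varepsilon^te_t$ gives
$$h_t=(\varepsilon/4)^t\sum_{s\le t}4^se_s.$$
The sum is an integer. It is positive iff there is a last non-zero $e_s$ and it equals 1, that is, iff $\varphi\,\mathtt S\,\psi$ holds at $t$. So $\min((\varepsilon/4)^t,\mathit{relu}(h_t))$ represents this formula at scale $\varepsilon/4$.

Finally, if $x_t$ represents the whole formula at scale $\varepsilon$, output $1+x_t-\varepsilon^t$. ∎

By Theorems 3 and 4, the regular languages *recognised* over $\mathbb R$ by these two classes are exactly the star-free ones and those in $\mathrm{AC}^0$. The construction distinguishes acceptance from rejection by exponentially small amounts. The next section shows that a fixed gap cannot be achieved.

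## 5 Expressive Power of Time-Invariant SSM

Let $L$ be regular and $m=(|Q|^2)!$. Let $W$ be a strongly connected component of $\mathcal A$ that contains an edge, and fix $p_W\in W$. Give $W\times\mathbb Z_m$ an $a$-labelled edge from $(q,i)$ to $(qa,i+1)$ whenever $qa\in W$. Let $G_W$ be the part reachable from $o=(p_W,0)$. We call $q$ the *state* and $i$ the *phase* of a vertex $(q,i)$. Pairs of vertices have the edges $(v,v')\to(va,v'a)$. Two facts will be used.

- **(G1)** Every vertex lies on a closed walk of length $m$, and so does every pair that lies on some closed walk.
- **(G2)** There is $\ell_0$ such that, for all $\ell\ge\ell_0$, a path of length $\ell$ leads from any vertex of phase $i$ to any vertex of phase $i+\ell$.

For (G1), repeat a shortest closed walk through the projection to $W$ or $W^2$. Its length divides $m$. For (G2), note that a closed walk in $W$, repeated $m$ times, lifts to a closed walk. So $G_W$ is strongly connected, and paths can be padded using (G1).

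**Definition 1.** A tuple of vertices is *aligned* if its entries are the vertices at time 0 of bi-infinite paths with a common label. A set $E$ of aligned pairs is *closed* if

- every edge between aligned pairs has both or neither of its ends in $E$, and
- $E$ is an equivalence relation on the entries of every aligned triple.

The set $E^{\rm all}$ of all aligned pairs is closed. So is the set $E^{\rm syn}$ of aligned pairs whose entries have equal phase.

**Definition 2.** A *potential* on a closed set $E$ is a map $D:E\to\mathbb R$ that is constant along edges and satisfies
$$D(v,v')+D(v',v'')=D(v,v'')$$
for all aligned triples with $(v,v'),(v',v'')\in E$. The set $E$ is *rigid* if its only potential is 0. It is *trivial* if the two entries of each of its pairs have the same state.

The zero set of a potential is again closed. Potentials are the solutions of a finite homogeneous linear system with integer coefficients, so a non-rigid set has a non-zero integer potential. From any closed $E_0$ we can therefore compute a *refinement*
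$$E_0\supsetneq E_1\supsetneq\dots\supsetneq E_r,$$
in which $E_{i+1}$ is the zero set of an integer potential on $E_i$, and $E_r$ is rigid. Intuitively, $E_i$ holds the pairs that $i$ counters have not yet told apart.

**Lemma 5.** *Suppose that for every $W$ some refinement of $E^{\rm all}$ ends in a trivial set. Then $L$ is defined by a formula of $\text{un-pLTL}[\#]$ whose SSM from Lemma 2 decides $L$ robustly with fixed precision. The same holds for $E^{\rm syn}$ and $\text{un-pLTL}[\#,\mathtt{MOD}]$.*

*Proof sketch.* Appendix A.2 has the full proof. A window of letters gives a set of candidates for the vertex visited by the run. Each potential yields a counter that narrows this set and stays bounded while the run is in $W$. ∎

**Theorem 6.** *If a time-invariant SSM decides $L$ over $\mathbb R$, then for every $W$ each rigid closed subset of $E^{\rm syn}$ is trivial. If the SSM is also diagonal, then every rigid closed set is trivial.*

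*Proof sketch.* Appendix A.3 has the full proof. We construct a limit of longer and longer prefixes after which each ReLU, at each time, is either stuck in one linear regime or a continuous function of the path in $G_W$. Comparing a continuous neuron on two paths with the same label yields a potential. By rigidity and induction, no such neuron distinguishes the paths. ∎

*Proof of Theorem 1, last two rows.* Assume (c). By Theorem 6, the refinements of $E^{\rm all}$ or $E^{\rm syn}$, respectively, end in trivial sets. Lemma 5 gives (a) and (b). ∎

**Corollary 7.** *No time-invariant SSM decides $L(a\,\mathtt S\,b)$ over $\{a,b,c\}$, either over $\mathbb R$ or robustly with fixed precision.*

*Proof.* The automaton has two states. The letter $a$ fixes both, while $b$ and $c$ induce the two constant maps. So $G_W$ has all of $Q\times\mathbb Z_m$ as vertices, and paths labelled only by $a$ show that all pairs are aligned. Each pair in $E^{\rm syn}$ has a $b$-edge to a pair $(v,v)$, where every potential vanishes. Thus $E^{\rm syn}$ is rigid but not trivial, and Theorem 6 applies. ∎

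**Example 1.** Let $K$ consist of the words over $\{a,b,c\}$ that lie in $(ab)^*$ once all $c$ are erased. It is regular. It is defined in $\text{un-pLTL}[\#]$ by saying that $\#a-\#b$ is always 0 or 1 and ends at 0. By Theorem 1, a diagonal time-invariant SSM decides $K$ robustly with fixed precision.

However, no $\varphi\in\text{un-pLTL}[\mathtt{MOD}]$ defines $K$. Take $N>|\varphi|$ with $N+1$ divisible by all moduli in $\varphi$. Along $(ac^Nbc^N)^\omega$, every $\mathtt P$-subformula is eventually constant. So $\varphi$ eventually has the same value after a block $ac^N$ as after a block $bc^N$.

**Example 2.** Conjecture 1 of ANL is false if the SSM may be tailored to one format $\mathbb F_\mu$, $\mu\ge2$. Take $h_0=0$, the gate $\frac34$, and the increments $0,2^\mu,-2^\mu$ for $a,b,c$. By saturation, $b$ makes the state positive and $c$ makes it negative. By rounding, $a$ preserves its sign. Hence $\mathit{clip}(2^\mu h_t)$ decides $a\,\mathtt S\,b$. This example and Theorem 4 show that Corollary 7 needs both robustness and a gap between the outputs.

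## 6 Comparison to Transformer Architectures

Strictly masked unique hard-attention transformers recognise exactly the star-free languages. With rational sinusoidal position encodings they recognise exactly $\mathrm{REG}\cap\mathrm{AC}^0$ (Yang et al., 2024). ANL showed that diagonal and mixed SSM are at least as strong. For robust fixed precision, Theorem 1 turns both inclusions into equalities. Time-invariant SSM are incomparable with the first class, since they decide $(aa)^+$ but not $a\,\mathtt S\,b$. They are strictly weaker than the second.

As counting expresses $\mathtt P$, the logic $\text{un-pLTL}[\#,\mathtt{MOD}]$ is equivalent to C-RASP[periodic, local], cf. Yang et al. (2025). Huang et al. (2025) introduced that formalism to describe length generalisation of transformers. By Theorem 1, its regular languages are exactly those decided by time-invariant SSM.

## 7 Outlook

Regularity cannot be dropped from Theorem 1. Two nested counters decide $\{a^nb^l\mid n=l(l+1)/2\}$. On $a^*b^*$, however, all four logics define only Presburger sets, because unary counting quantifiers can be eliminated from Presburger arithmetic (Schweikardt, 2005). A logic for all languages of SSM would have to express such iterated sums.

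Two further questions remain open. Our argument uses compactness and gives no rate at which the output gap for *since* must shrink. Also, Theorem 6 does not cover position-wise maps that multiply two signals.

## References

- E. Alsmann, L. Noori, M. Lange. On the expressiveness of state space models via temporal logics. ICLR 2026. arXiv:2601.19467.
- D. Barrington, K. Compton, H. Straubing, D. Thérien. Regular languages in NC¹. *JCSS* 44, 1992.
- J. Bochnak, M. Coste, M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.
- R. Ellis. *Lectures on Topological Dynamics*. Benjamin, 1969.
- W. Gottschalk, G. Hedlund. *Topological Dynamics*. AMS, 1955.
- R. Grazzi et al. Unlocking state-tracking in linear RNNs through negative eigenvalues. ICLR 2025.
- X. Huang et al. A formal framework for understanding length generalization in transformers. ICLR 2025. arXiv:2410.02140.
- H. Kamp. *Tense Logic and the Theory of Linear Order*. PhD thesis, UCLA, 1968.
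- B. Khavari et al. Parity requires unified input dependence and negative eigenvalues in SSMs. arXiv:2508.07395, 2025.
- N. Knorozova, A. Ronca. On the expressivity of recurrent neural cascades. AAAI 2024. arXiv:2312.09048.
- W. Merrill, J. Petty, A. Sabharwal. The illusion of state in state-space models. ICML 2024.
- F. Nowak, R. Cotterell, R. Boumasmoud. An algebraic view of the expressivity of recurrent language models. ICML 2026. arXiv:2606.01765.
- Y. Sarrof, Y. Veitsman, M. Hahn. The expressive capacity of state space models: a formal language perspective. NeurIPS 2024.
- N. Schweikardt. Arithmetic, first-order logic, and counting quantifiers. *ACM TOCL* 6, 2005.
- M. Shakerinava, B. Khavari, S. Ravanbakhsh, S. Chandar. The expressive limits of diagonal SSMs for state-tracking. arXiv:2603.01959, 2026.
- W. Shen, Y. Yi. Almost automorphic and almost periodic dynamics in skew-product semiflows. *Memoirs AMS* 136, 1998.
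- H. Straubing. *Finite Automata, Formal Logic, and Circuit Complexity*. Birkhäuser, 1994.
- A. Yang, D. Chiang, D. Angluin. Masked hard-attention transformers recognize exactly the star-free languages. NeurIPS 2024.
- A. Yang, M. Cadilhac, D. Chiang. Knee-deep in C-RASP: a transformer depth hierarchy. arXiv:2506.16055, 2025.
- A. Yang, B. Veseli et al. Algebraic decomposition theory for transformer length generalization. arXiv:2608.13433, 2026.

## A Appendix

### A.1 Proof of Theorem 3

We use two standard results.

- Semi-algebraic sets are closed under Boolean operations and projections. Each semi-algebraic subset of $\mathbb R^{n+1}$ is a finite union of graphs of semi-algebraic functions and of bands, possibly unbounded, between such graphs (Bochnak et al., 1998, Ch. 2).
- The pointwise closure of a semigroup of continuous self-maps of a compact Hausdorff space is a semigroup. It has a closed left ideal $M$ and an idempotent $e\in M$ such that $eM$ is a group with identity $e$ (Ellis, 1969).

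**Monotone coordinates.** Write the gate of each non-diagonal layer as $V\Lambda V^{-1}$, with $\Lambda$ complex and lower triangular. Let $\Lambda_{ii}=\rho_i\omega_i$, where $\rho_i\ge0$ and $|\omega_i|=1$. The numbers $\zeta_{i,t}=\overline{\omega_i^{\,t}}\,(V^{-1}h_t)_i$ satisfy
$$\zeta_{i,t}=\rho_i\zeta_{i,t-1}+\overline{\omega_i^{\,t}}\Big(\sum_{l<i}\Lambda_{il}\,\omega_l^{t-1}\zeta_{l,t-1}+(V^{-1}\mathit{inc}(x_t))_i\Big).$$

Describe a configuration by a point of $\mathbb R^{c+d}$. The first $c$ coordinates, the *clock*, are the real and imaginary parts of all $\omega_i^t$. Next come, layer by layer, the hidden coordinates of a diagonal layer or the real and imaginary parts of the $\zeta_{i,t}$. The last coordinate is the output, initially 0. For a diagonal SSM, $c=0$.

Each word $w$ acts by a semi-algebraic map $T_w$, which induces a map on the first $c+j$ coordinates for every $j$. On the clock it depends only on $|w|$. For $j\ge1$, the new coordinate $c+j$ is non-decreasing in the old one.

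**Compactification.** Let $Z_j$ be the Stone space of ultrafilters of semi-algebraic subsets of $\mathbb R^{c+j}$. The maps $T_w$ act continuously on $Z_j$ and commute with the projections $Z_j\to Z_{j-1}$.

For $j\ge1$, call a semi-algebraic set *upper* if it is closed under increasing the last coordinate. Put $z\preceq z'$ if every upper set in $z$ is in $z'$. This is a closed preorder. It is preserved by $T_w$, since preimages of upper sets are upper. It is antisymmetric, since graphs and bands are Boolean combinations of upper sets.

It is also total on each fibre of the projection. Otherwise there are $z,z'$ in one fibre and upper sets $A\in z\setminus z'$ and $A'\in z'\setminus z$. Over each point of $\mathbb R^{c+j-1}$, the sections of $A$ and $A'$ are nested. Let $C$ be the cylinder over the points where the section of $A$ is contained in that of $A'$. Either both ultrafilters contain $C$, which forces $A'\in z$, or both contain its complement, which forces $A\in z'$. Both are contradictions.

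Finally, relate $z\in Z_d$ to $q\in Q$ if, for every word $w$, we have $qw\in F$ exactly when $z$ contains the set of configurations from which $w$ leads to output 1. This relation is closed and preserved by all words. By minimality of $\mathcal A$, each $z$ is related to at most one state. Each state is related to the principal ultrafilter of a reachable configuration.

**The group argument.** Suppose the theorem fails. Then there are non-empty words $\alpha,\beta$ that act on $Q$ as the identity and as another element of a group $\Gamma$. In the mixed case they can be chosen of equal length. In both cases they act identically on $Z_0$.

Apply the theorem of Ellis to the semigroup generated by $T_\alpha$ and $T_\beta$ on the disjoint union of $Z_0,\dots,Z_d$ and $Q$. Every element of the closure commutes with the projections and preserves the closed relations above. On $Q$ it acts as an element of $\Gamma$. In particular, $e$ acts as the identity of $\Gamma$.

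Let $z_d\in eZ_d$, with projections $z_j\in Z_j$, and let $\mathcal G_j$ be the stabiliser of $z_j$ in $eM$. We claim that $\mathcal G_{j-1}\subseteq \mathcal G_j$. The set
$$\{hz_j\mid h\in M,\ hz_{j-1}=z_{j-1}\}$$
is a non-empty compact subset of one fibre, so it has a maximum $hz_j$. Then $eh\in\mathcal G_{j-1}$, and $gz_j=egz_j\preceq ehz_j$ for all $g\in\mathcal G_{j-1}$. Thus the orbit $\mathcal G_{j-1}z_j$ has a maximum. The group acts on this orbit transitively by order automorphisms, each of which fixes the maximum. So the orbit is a single point, which proves the claim.

The elements $g_\alpha=eT_\alpha e$ and $g_\beta=eT_\beta e$ of $eM$ agree on $Z_0$. Hence $g_\alpha^{-1}g_\beta\in\mathcal G_0\subseteq\mathcal G_d$. As $z_d\in eZ_d$ was arbitrary, $g_\alpha$ and $g_\beta$ agree on $eZ_d$, and therefore on $Z_d$. Through the relation between $Z_d$ and $Q$, they agree on $Q$. But there they act as $\alpha$ and $\beta$, a contradiction. ∎

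### A.2 Proof of Lemma 5

Let $q_t$ be the state after the first $t$ letters of the input $w$. We construct formulas $\chi_q$ that hold at $t$ iff $q_t=q$, treating the components in topological order. Then $\bigvee_{q\in F}\chi_q$ defines $L$.

Let $e$ and $f$ be the first and last positions $t\ge1$ with $q_t\in W$, if there are any. At $e$, either the word begins or the previous state lies in an earlier component. So for each $q\in W$ we can express "this position is $e$ and $q_e=q$". Let $\mathit{entry}$ be the disjunction of these formulas. If $W$ has no edge, we are done.

Otherwise fix a vertex of $G_W$ over each state of $W$. Starting from the vertex over $q_e$, lift the run to a path $v_e,\dots,v_f$. At the positions $e,\dots,\min(f,e+2k)$, for any constant $k$, the whole path so far is definable by nested $\mathtt Y$.

Let $k$ be the cube of the number of vertices. The midpoints of three equally labelled paths of length $2k$ form an aligned triple, because each half repeats a triple of vertices.

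Call a finite-valued quantity, defined for $e+k\le t\le f-k$, *observable* if formulas determine its value for $t$ at position $t+k$. Let $E_0,\dots,E_r$ be the refinement. Let $C^i_t$ be the set of midpoints $v$ of paths labelled $w_{t-k+1}\cdots w_{t+k}$ such that $(v,v_t)\in E_i$. It contains $v_t$, and any two of its elements are related by $E_i$. We show by induction that each $C^i_t$ is observable.

**Case $i=0$.** For $E^{\rm all}$, the set $C^0_t$ depends only on the window. For $E^{\rm syn}$ we also need the phase of $v_t$. It is determined by $q_e$, $e\bmod m$ and $t\bmod m$, which are available through $\mathtt P$ and $\mathtt{MOD}$.

**From $i$ to $i+1$.** Let $D$ be the integer potential with zero set $E_{i+1}$. Order the vertices, let $y_t=\min C_t^i$, and put $c_t=D(y_t,v_t)$. By additivity,
$$C^{i+1}_t=\{v\in C^i_t\mid D(y_t,v)=c_t\}.$$
So it suffices to observe $c_t$. For $t>e+k$, let $v$ be the least element of $C^i_{t-1}$ with $vw_t\in C^i_t$. It exists because $v_{t-1}$ has this property. Since $D(vw_t,v_t)=D(v,v_{t-1})$, additivity gives
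$$c_t-c_{t-1}=D(y_t,vw_t)-D(y_{t-1},v).$$
The right side is observable. So is $c_{e+k}$, which we regard as the first increment. For each of the finitely many possible increments $\delta$, let $\theta_\delta$ be the formula detecting it, conjoined with $\mathtt P\,\mathtt Y^{2k}\mathit{entry}$. At position $t+k$ we have $c_t=\sum_\delta\delta\cdot\#\theta_\delta$. Hence $c_t$ is observable.

As $E_r$ is trivial, $C^r_t$ determines $q_t$. Together with the last $k$ letters, it determines $q_{t+k}$. We obtain formulas $\psi_q$, $q\in W$, that describe the state correctly at all positions from $e$ to $f$. Put
$$\mathit{exit}=\bigvee_{p\in W,\ pa\notin W}\big(a\wedge\mathtt Y(\psi_p\wedge\mathtt P\,\mathit{entry})\big),\qquad \chi_q=\psi_q\wedge\mathtt P\,\mathit{entry}\wedge\neg\mathtt P\,\mathit{exit}.$$
The formula $\mathit{exit}$ is false up to $f$ and true at $f+1$, if that position exists. So $\chi_q$ is correct everywhere, whatever values the $\psi_p$ take outside $[e,f]$.

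Until the run leaves $W$, every counter introduced for $W$ holds 0 or a value of one of the potentials, up to a constant shift. For large $\mu$, independent of $w$, it can therefore overflow only after position $f$. By Lemma 2 and induction over the components, all $\chi_q$ are evaluated correctly over $\mathbb F_\mu$. ∎

### A.3 Proof of Theorem 6

**Neurons.** Let the time-invariant SSM $S$ decide $L$. Choose finitely many words $z$ that separate the states of $\mathcal A$. As the gates are constant, $S(wz)$ is computed by an FNN from the hidden states and the output after $w$. Attach these FNN to $S$, ending in *test neurons* with pre-activations $S(wz)\in\{0,1\}$.

Number all neurons $1,\dots,J$ in order of evaluation, starting with one indicator neuron per letter. Let $u_j(w)$ be the pre-activation of neuron $j$ at the last position of $w$, and write $u^+$ for $\mathit{relu}(u)$. Unrolling the recurrences gives, for each neuron other than the indicators,
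$$u_j(w_1\cdots w_n)=b_j(n)+\sum_{i<j}\sum_{s=1}^nk_{ji}(n-s)\,u_i^+(w_1\cdots w_s),\tag{1}$$
with real sequences $b_j$ and $k_{ji}$. Since ReLU is Lipschitz, induction on $j$ yields:

**(L)** For each $\ell$, the difference $u_j(w)-u_j(w')$ is bounded over all $w,w'$ of equal length that differ only in their last $\ell$ letters.

**Paths.** Fix $W$. For $t\in\mathbb Z$, let $X_t$ be the set of left-infinite labelled paths in $G_W$, indexed by the times $s\le t$, whose vertex at time $s$ has phase $s\bmod m$. It is a compact metric space in which paths are close if they share a long final segment. Write $x|s$ for the restriction of $x$ to the times up to $s$.

Call $x,x'\in X_t$ *asymptotic* if $x|s=x'|s$ for some $s$. By (G2), every asymptotic class is dense in $X_t$. Let $g$ be a bi-infinite path of period $m$ that visits $o$ at time 0. Let $H_t$ be the asymptotic class of $g|t$. The set $H=\bigcup_tH_t$ is countable.

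**Limits.** For a word $w$ with $q_0w=p_W$, a path $x\in H_t$ and $n$ with $-nm<t$, let $\langle w,n,x\rangle$ be $w$ followed by the label of $x$ from time $-nm$ to time $t$. For fixed $x$ and large $n$, this word leads $\mathcal A$ to the last state of $x$.

A *limit* is a family $U$ of maps $U_j:H\to[-\infty,\infty]$ such that, for some sequence of such words $w_\nu$ and some $n_\nu\to\infty$,
$$U_j(x)=\lim_{\nu}u_j(\langle w_\nu,n_\nu,x\rangle)\qquad\text{for all }j\text{ and }x.$$
As $H$ is countable, diagonal arguments show that limits exist and form a compact set under pointwise convergence.

By (L), the restriction of $U_j$ to $H_t$ is identically $+\infty$, identically $-\infty$, or real-valued. Accordingly, the *type* of $(j,t)$ is $+$, $-$ or *finite*. If $(j,t)$ is finite and $j$ is not an indicator, there are reals $\kappa(i,r)$ such that for all $x,x'\in H_t$,
$$U_j(x)-U_j(x')=\sum_{\substack{i<j,\ r\le t\\ (i,r)\text{ finite}}}\kappa(i,r)\big(U_i^+(x|r)-U_i^+(x'|r)\big).\tag{2}$$

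To see this, let $x|s=x'|s$ and subtract the two instances of (1). Only the times $r\in(s,t]$ remain. For large $\nu$, terms of type $-$ vanish. Terms of type $+$ are differences of pre-activations, and we expand them again by (1).

The resulting $\kappa(i,r)$ is a finite sum, over chains from $(j,t)$ to $(i,r)$ through pairs of type $+$, of products of kernel values. So it does not depend on $s$, $x$ or $x'$. If the types of the neurons below $j$ do not depend on time, then it depends only on $j$, $i$ and $t-r$.

Call $(j,t)$ *settled* if it has type $+$ or $-$, or if $U_j$ extends from $H_t$ to a continuous real function on $X_t$. We write $U_j$ for the extension too. Indicator neurons are always settled.

**Lemma 8.** *Let $U$ be a limit in which all $(i,r)$ with $i<j$ are settled. There is a limit that agrees with $U$ below $j$ and in which all $(j,t)$ are settled.*

*Proof.* It suffices to settle a single finite $(j,t)$ without changing the values of any settled pair. We then do this for all $t\in\mathbb Z$ in turn and take an accumulation point. Let $\Phi$ be the restriction of $U_j$ to $H_t$.

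**Case 1: $\Phi$ is bounded.** We adapt the Gottschalk–Hedlund argument to show that $(j,t)$ is already settled. For $x\in X_t$, let $\Phi^*(x)$ and $\Phi_*(x)$ be the limits of the supremum and infimum of $\Phi$ over shrinking neighbourhoods of $x$. These real functions are upper and lower semicontinuous, respectively.

Let $x,x'\in X_t$ with $x|s=x'|s$. Replacing the segment of $x$ after time $s$ by that of $x'$ is a homeomorphism $y\mapsto y'$ from a neighbourhood of $x$ onto one of $x'$. It preserves membership in $H_t$. Let $c(y,y')$ be the right side of (2). It is continuous in $y$, since it involves finitely many settled pairs. Therefore
$$\Phi^*(x)-\Phi^*(x')=\Phi_*(x)-\Phi_*(x')=c(x,x').\tag{3}$$

By (2) and (3), $\Phi^*-\Phi$ is a constant $\gamma\ge0$ on $H_t$. Upper semicontinuity of $\Phi^*$ then gives $\Phi^*\le\Phi^*-\gamma$, so $\gamma=0$. Likewise $\Phi_*=\Phi$ on $H_t$.

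For $\varepsilon>0$, the set where $\Phi^*-\Phi_*\ge\varepsilon$ is closed and misses $H_t$. By (3) it is a union of asymptotic classes. Each class is dense, so the set is empty. Thus $\Phi^*=\Phi_*$ is a continuous extension of $\Phi$.

**Case 2: $\Phi$ is unbounded.** Let $N$ be large. By (G2), any path in $H_t$ can be made to follow $g$ from time $-Nm$ on by changing only its last $t+Nm+\ell_0$ edges. By (L), this changes $\Phi$ by an amount bounded in terms of $N$. So some $x^N\in H_t$ follows $g$ from time $-Nm$ on and has $|\Phi(x^N)|\ge N$.

For $x\in H$ and $N$ large, let $x[N]$ follow $x^N$ up to time $-Nm$ and $x$ afterwards. Pass to a subsequence along which $U'_i(x)=\lim_NU_i(x[N])$ exists for all $i$ and $x$.

Then $U'$ is a limit. Indeed, for large $\nu$ the word $w'=\langle w_\nu,n_\nu,x^N|{-Nm}\rangle$ leads to $p_W$, and $\langle w_\nu,n_\nu,x[N]\rangle=\langle w',N,x\rangle$. So it suffices to choose $\nu$ large enough for each $N$.

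Since $(g|t)[N]=x^N$, the pair $(j,t)$ has type $+$ or $-$ in $U'$. Since $x[N]\to x$, all pairs settled in $U$ keep their values. ∎

Equation (3) also shows that (2) holds for all asymptotic $x,x'\in X_t$ once the pairs involved are settled.

**Diagonal gates.** For the second part of Theorem 6 we need a limit that looks the same at all times. Let $\tau:H_t\to H_{t+m}$ shift the time indices by $m$. Call neuron $j$ *stationary* if all $(j,t)$ are settled and of one type, and $U_j\circ\tau=U_j$. Indicator neurons are stationary.

Suppose $S$ is diagonal as well. Let $B$ be the operator that evaluates a function after deleting the last letter or edge of its argument. On sequences, $(Ba)(t)=a(t-1)$. Put
$$P(B)=(1-B)\prod_\lambda(1-\lambda B),$$
where $\lambda$ ranges over the positive gate entries. The factor $1-\lambda B$ maps a hidden coordinate with gate $\lambda$ to its increment, and $1-B$ removes constants. So on long words, for $j$ not an indicator, $P(B)u_j$ is a fixed finite linear combination of terms $B^lu_i^+$ with $i<j$.

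Assume that the neurons below $j$ are stationary. Apply $P(B)^{j-1}$, drop the neurons of type $-$, and eliminate those of type $+$ inductively. This yields polynomials $R_{ji}$ such that
$$P(B)^ju_j=\sum_{i<j,\ i\text{ finite}}R_{ji}(B)\,u_i^+\tag{4}$$
holds at $\langle w_\nu,n_\nu,x\rangle$ for each $x\in H$ and all large $\nu$.

The solutions of $P(B)^ja=0$ are *exponential polynomials* $\sum_\lambda p_\lambda(t)\lambda^t$ with all $\lambda>0$. Such a function converges in $[-\infty,\infty]$ as $t\to\infty$. If it is non-zero, it is eventually positive or eventually negative. If it is bounded on $\mathbb Z$, it is constant.

**Lemma 9.** *If $S$ is diagonal and time-invariant, there is a limit in which all neurons are stationary.*

*Proof.* Suppose the neurons below $j$ are stationary. By Lemma 8, we may assume that all $(j,t)$ are settled. Put $a_\nu(t)=u_j(\langle w_\nu,n_\nu,g|t\rangle)$ and $a(t)=U_j(g|t)$. By (4), $P(B)^ja_\nu$ converges pointwise to a real sequence of period $m$. Let $d$ be the degree of $P^j$.

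If $a(1),\dots,a(d)$ are finite, then so are all later values, and $(1-B^m)P(B)^ja$ vanishes for large $t$. So $a$ is eventually the sum of an $m$-periodic sequence and an exponential polynomial.

Otherwise, divide $a_\nu$ by $\max_{1\le t\le d}|a_\nu(t)|$, which tends to infinity. A subsequence converges on $t\ge1$ to a non-zero solution of the homogeneous recurrence. So $a$ is eventually $+\infty$ or eventually $-\infty$.

Hence $a(t)$ tends to $+\infty$, or tends to $-\infty$, or has a real limit along each residue class modulo $m$.

Each $U\circ\tau^N$ is a limit, obtained by replacing $n_\nu$ with $n_\nu+N$, and it agrees with $U$ below $j$. Let $U'$ be an accumulation point as $N\to\infty$. If $a(t)\to\pm\infty$, all $(j,t)$ have that type in $U'$. In the remaining case, fix $t$. By (2), the continuous function $x\mapsto U_j(\tau^Nx)-a(t+Nm)$ on $X_t$ is the same for all large $N$. So the whole sequence $U_j\circ\tau^N$ converges, and its limit is continuous and $\tau$-invariant. In every case, $j$ is stationary in $U'$. ∎

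**Rigidity.** Let $E$ be a rigid closed set. We are in one of two situations.

1. $E\subseteq E^{\rm syn}$. Take a limit with all pairs settled, by Lemma 8 and induction.
2. $S$ is diagonal. Take a limit from Lemma 9. Each finite $U_j$ is then a continuous function on all left-infinite paths, regardless of their indexing.

A *thread* is a pair $\xi=(x,x')$ of equally labelled bi-infinite paths whose vertex pairs lie in $E$. As $E$ is closed, it is enough that one of them does. In the first situation, we index threads so that phase and time agree modulo $m$. Every pair in $E$, and every edge between such pairs, lies on a thread. Two threads through the same pair can be spliced there.

**Lemma 10.** *$U_j(x|t)=U_j(x'|t)$ for every thread $(x,x')$ and every finite $(j,t)$.*

*Proof.* We use induction on $j$. For indicator neurons the claim holds because the labels agree.

**Case 1: $E\subseteq E^{\rm syn}$.** Fix a finite $(j,t)$ and put $\Delta(\xi)=U_j(x|t)-U_j(x'|t)$. This function is bounded. If two threads $\xi=(x,x')$ and $\eta=(y,y')$ agree up to some time, then
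$$\Delta(\xi)-\Delta(\eta)=\big(U_j(x|t)-U_j(y|t)\big)-\big(U_j(x'|t)-U_j(y'|t)\big)=0$$
by (2) and the induction hypothesis. If they agree from time $s$ on, uniform continuity gives $|\Delta(\xi)-\Delta(\eta)|\le\varepsilon(s)$, where $\varepsilon(s)\to0$ as $s\to-\infty$. By splicing,
$$|\Delta(\xi)-\Delta(\eta)|\le\varepsilon(s)\quad\text{whenever $\xi$ and $\eta$ visit the same pair at time $s\le t$.}\tag{5}$$

For $s\le t$ and $\pi\in E$ of phase $s\bmod m$, let $D_s(\pi)$ be the value of $\Delta$ on some thread that visits $\pi$ at time $s$. Choose a sequence of $N\to\infty$ along which $D'_s(\pi)=\lim_N D_{s-Nm}(\pi)$ exists for all $s\in\mathbb Z$ and all $\pi\in E$ of phase $s\bmod m$. We check three properties.

- For an edge $\pi\to\pi'$, apply (5) to a thread that uses it. This gives $D'_s(\pi)=D'_{s+1}(\pi')$.
- For an aligned triple with its pairs in $E$, apply (5) to the threads formed by its three paths. On these $\Delta$ is additive, so $D'_s$ is additive.
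- Follow a thread backwards from $\pi$ to a pair $\pi_0$ that lies on a closed walk, say $\ell$ steps earlier. By (G1), $\pi_0$ lies on a closed walk of length $m$, which stays in $E$ because $E$ is closed. So $D'_s(\pi)=D'_{s-\ell}(\pi_0)=D'_{s-\ell+m}(\pi_0)=D'_{s+m}(\pi)$.

Hence $D'_s(\pi)$ depends only on $\pi$ and defines a potential on $E$. By rigidity it is 0. For any thread $\xi$, (5) now gives
$$|\Delta(\xi)|\le\varepsilon(-Nm)+\max_\pi|D_{-Nm}(\pi)|\to0.$$

**Case 2: $S$ is diagonal.** Let $j$ be finite. Equation (4) passes to the limit on $H$, and by continuity to all left-infinite paths. By the induction hypothesis, $P(B)^j$ annihilates the bounded sequence $t\mapsto U_j(x|t)-U_j(x'|t)$ on $\mathbb Z$. So this sequence is a constant $\Delta(\xi)$.

Threads with a common past have the same constant. So do threads with a common future, by uniform continuity as $t\to\infty$. By splicing, $\Delta(\xi)$ is determined by any one pair on $\xi$. The resulting function on $E$ is constant along edges and additive on aligned triples. It is therefore a potential, and hence 0. ∎

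*Proof of Theorem 6.* The test neuron of a word $z$ is finite. On $H_t$ its value is 1 if $qz\in F$ and 0 otherwise, where $q$ is the last state of the path. By continuity, the same holds on $X_t$. Each pair in $E$ lies on a thread, so by Lemma 10 none of the chosen words $z$ separates its two states. These states are therefore equal, and $E$ is trivial. ∎
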